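# Inference from a fixed set of correlated patterns: bounds on the Bayes risk of single-layer networks, and the TAP equations when the bounds meet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayes-optimal inference in single-layer networks is analyzed for a deterministic pattern matrix. The matrix has bounded norm and satisfies a fourth-moment flatness condition, and its rows and columns may be heterogeneous. The prior is factorized and centred, with finite exponential moments. The output channel is arbitrary, except that it begins with Gaussian noise of positive variance. No convexity is assumed. We prove that the Bayes risk lies between two bounds computed from the matrix, by running one recursion from opposite initial conditions. When the bounds meet, expectation propagation is asymptotically Bayes-optimal and the posterior means obey the adaptive Thouless–Anderson–Palmer equations. For isotropic matrices this proves Kabashima's prediction for the risk whenever his equations have one solution. It proves his formula for the mutual information when uniqueness holds along a suitable path. Where the bounds stay apart, the Bayes risk is not determined. Even there, for Gaussian channels and for finite-output channels with probabilities bounded below, no polynomial estimator of bounded degree improves on the upper bound.

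## 1. Introduction

A single-layer network with weights $w\in\mathbb R^N$ responds to $p$ patterns, the rows of a matrix $X$, with outputs $y_\mu\sim Q(\cdot|\Delta_\mu)$, where $\Delta=Xw$. Perceptron learning, vector channels with nonlinear receivers and phase retrieval all have this form. If the prior $P$ and the channel $Q$ are known, the mean squared error is minimized by the mean of

$$P(w|y)\propto\prod_{i=1}^NP(w_i)\prod_{\mu=1}^pQ(y_\mu|\Delta_\mu).\tag{1}$$

Kabashima [1], extending work on Gaussian channels [2], studied (1) when the two singular bases of $X$ are independent and Haar distributed. His replica calculation expresses the performance through one function $F$ of the spectrum of $X^{\rm T}X$. He also derived Thouless–Anderson–Palmer (TAP) equations for a given $X$, which specialize the adaptive TAP equations of Opper and Winther [3]. The motivation was that actual patterns are correlated. Actual patterns are not Haar distributed either, and one wants to know what holds for the single matrix at hand.

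For Gaussian matrices the replica formula is a theorem [4, 5]. For Haar bases, proofs exist for the linear model at high temperature [6] and for convex estimators [7]. A variational formula is also available for the spherical perceptron [8]. Zhang et al [9] analyzed message passing for nonlinear channels, and left open both the Bayes risk and universality. For structured matrices, universality is known for first-order algorithms and strongly convex estimators [10–13]. Such results give no lower bound on the risk of arbitrary estimators, and the survey [14] lists Bayes-optimal estimation with structured designs as open.

The purpose of this article is to supply that lower bound for nonlinear channels, with no randomness in $X$. We assume a flat matrix of bounded norm, a centred factorized prior with exponential moments, and some Gaussian noise before the nonlinearity. Three results follow.

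- The Bayes risk lies between two computable bounds. When they meet, the adaptive TAP description is exact (Theorem 1).
- For Gaussian channels, and for finite-output channels with probabilities bounded below, bounded-degree polynomials cannot improve on the upper bound. Their coefficients may depend arbitrarily on $X$ (Theorem 2).
- For isotropic matrices the bounds are the extreme solutions of the equations of [1]. The mutual information has the predicted limit under a uniqueness condition (Theorem 3).

We do not identify the Bayes risk when the bounds stay apart.

The two bounds resemble those obtained on sparse graphs by hiding or revealing a distant boundary [15]. A dense matrix has no such boundary. We instead write the posterior in two ways, and show that in the limit every function of the data is confined to the intersection of two explicit $\sigma$-fields. The intersection turns out to be a solution of the TAP equations. The auxiliary Gaussian variable used for this is familiar from [16]. Our description of the limit by trees follows ideas of [13, 17], although the estimates are different. Theorem 2 is analogous to results for spiked Gaussian matrices [18, 19], which reach much higher degrees in that model.

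Section 2 defines the model. Section 3 states and proves the theorems. Section 4 gives examples, and section 5 is a summary.

## 2. Model definition

Let $p/N\to\alpha\in(0,\infty)$, and let $X=X_N$ be deterministic with $\|X\|\le K$. The $w_i$ are independent and identically distributed (i.i.d.), with mean zero, variance $T_w>0$ and all exponential moments finite. The outputs are conditionally independent with law

$$Q(\cdot|\Delta)=\int Dz\,Q_0(\cdot|\Delta+\sigma z),\qquad\sigma>0.\tag{2}$$

Here $Dz$ is the standard Gaussian measure and $Q_0$ is any Markov kernel to a standard Borel space. We also allow side observations $o_i=\sqrt t\,w_i+z_i'$ with independent standard Gaussian noise. The original problem is $t=0$. Put

$${\rm mmse}_N=N^{-1}\mathbb E|w-\mathbb E[w|o,y]|^2,\qquad I_N=N^{-1}I(w;o,y).$$

The $N+p$ indices $i$ and $\mu$ are called *sites*. They form the input and output *sides*. Let

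$$\mathbb X=\begin{pmatrix}0&X^{\rm T}\\X&0\end{pmatrix}.$$

Let $\mathcal D$ be the smallest family of sequences of diagonal matrices that contains the indicators of the two sides and the diagonal part of every *word*. A word is a finite product of copies of $\mathbb X$ and members of $\mathcal D$.

**Definition.** The sequence $X$ is *flat* if every word $W$ satisfies

$$\sum_{x\ne x'}W_{xx'}^4=o(N).\tag{3}$$

It is *isotropic* if the spectrum of $X^{\rm T}X$ converges to a law $\rho$ and, for each $k$,

$$\sum_{x,x'}\big((\mathbb X^k)_{xx'}-c_k(x)\delta_{xx'}\big)^4=o(N),\tag{4}$$

where $c_k(x)$ is the average diagonal entry of $\mathbb X^k$ on the side of $x$.

Isotropy implies flatness. Indeed, by induction each member of $\mathcal D$ is then constant on each side, up to $o(\sqrt N)$ in Frobenius norm.

Two scalar problems will describe the network.

On the input side, observe $o$ and $r=\gamma w+\xi$, where $\xi\sim N(0,\gamma)$ is independent noise. Let $\eta(o,r;\gamma)$ be the mean of the law proportional to $P(dw)e^{(\sqrt t\,o+r)w-(t+\gamma)w^2/2}$. Put $e(\gamma)=\mathbb E(w-\eta)^2$ and $I_w(\gamma)=I(w;o,r)$.

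On the output side, let $\Delta=h+\zeta$ with independent centred Gaussians of variances $\widehat T-V$ and $V$. Let $G(y,h;V)$ be the $h$-derivative of the log-likelihood of $y$ given $h$. Put $\chi(V)=\mathbb EG^2$ and $I_u(V)=I(\Delta;y|h)$. At site $\mu$ we take $\widehat T=\widehat T_\mu=T_w(XX^{\rm T})_{\mu\mu}$.

We use the standard Gaussian-channel identities (see [5, 20])

$$\begin{aligned}&I_w'=e/2,&&\mathbb E\,\partial_r\eta=e,&&e'=-\mathbb E(\partial_r\eta)^2,&&e\le(T_w^{-1}+t+\gamma)^{-1},\\&I_u'=\chi/2,&&\mathbb E\,\partial_hG=-\chi,&&\chi'=-\mathbb E(\partial_hG)^2,&&\chi\le(V+\sigma^2)^{-1}.\end{aligned}\tag{5}$$

The formulas for $e'$ and $\chi'$ follow from Itô's formula, since $\eta$ and $G$ are martingales as $\gamma$ increases and $V$ decreases. Define

$$a(\gamma)=\frac1{e(\gamma)}-\gamma,\qquad b(V)=\frac{\chi(V)}{1-V\chi(V)}.\tag{6}$$

By (5), $a$ is nondecreasing and at least $T_w^{-1}+t$, while $b$ is nonincreasing and lies in $[0,\sigma^{-2}]$. Both are Lipschitz on bounded intervals.

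## 3. Analysis

### 3.1. State evolution and main results

For $\theta=(\gamma_i,V_\mu)$, put $A={\rm diag}\,a(\gamma_i)$, $B={\rm diag}\,b(V_\mu)$ and

$$\Lambda=(A+X^{\rm T}BX)^{-1},\qquad d_\mu=(X\Lambda X^{\rm T})_{\mu\mu}.$$

Define $\mathcal R\theta=(\gamma',V')$ by

$$\gamma_i'=\frac1{\Lambda_{ii}}-a_i,\qquad V_\mu'=\frac{d_\mu}{1-b_\mu d_\mu}.\tag{7}$$

Write $x^i$ for a column of $X$, $x_\mu$ for a row, and $-i$ for deletion of index $i$. Schur complements give

$$\gamma_i'=(x^i)^{\rm T}(I+BX_{-i}A_{-i}^{-1}X_{-i}^{\rm T})^{-1}Bx^i,\qquad V'_\mu=x_\mu^{\rm T}\Big(A+\sum_{\mu'\ne\mu}b_{\mu'}x_{\mu'}x_{\mu'}^{\rm T}\Big)^{-1}x_\mu.\tag{8}$$

Order the parameters by increasing $\gamma$ and decreasing $V$. By (8), $\mathcal R$ is monotone and takes values in the box $0\le\gamma_i\le K^2/\sigma^2$, $0\le V_\mu\le\widehat T_\mu$. Let

$$\theta_-^k=\mathcal R^k(0,\widehat T),\qquad\theta_+^k=\mathcal R^k(K^2/\sigma^2,0).$$

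The first sequence increases and the second decreases. Fixed points exist, and all lie between the two sequences. Put

$$\overline e_k=N^{-1}\sum_ie(\gamma^k_{-,i}),\qquad\underline e_k=N^{-1}\sum_ie(\gamma^k_{+,i}).$$

We say that *the bounds meet* if $\lim_k\limsup_NN^{-1}\|\theta^k_+-\theta^k_-\|_1=0$.

The associated algorithm is expectation propagation (EP) [3, 21, 22], run with the parameters $\theta_-^k$ from $r=h=0$:

$$\begin{gathered}m_w=\eta(o,r;\gamma),\qquad m_u=G(y,h;V),\qquad f_w=\frac{m_w}e-r,\qquad f_u=\frac{m_u+\chi h}{1-V\chi},\\ \bar w=\Lambda(f_w+X^{\rm T}f_u),\qquad r'=\frac{\bar w}{{\rm diag}\,\Lambda}-f_w,\qquad h'=\frac{X\bar w-df_u}{1-bd}.\end{gathered}\tag{9}$$

Scalar operations act componentwise. All three theorems assume the model of section 2.

**Theorem 1.** *Let $X$ be flat.*

*(a) For every fixed $k$,*

$$\underline e_k-o(1)\le{\rm mmse}_N\le\overline e_k+o(1).\tag{10}$$

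*For each $\varepsilon>0$, the estimate $m_w$ after $k$ steps of (9), with $\eta$ and $G$ clipped at suitable constant levels, has risk at most $\overline e_k+\varepsilon$ for large $N$.*

*(b) Suppose that the bounds meet, and for each $N$ let $(\gamma,V)$ be any fixed point of (7). Then ${\rm mmse}_N=N^{-1}\sum_ie(\gamma_i)+o(1)$. The exact posterior means $m_w=\mathbb E[w|o,y]$ and $m_u=\sigma^{-1}\mathbb E[z|o,y]$ satisfy*

$$m_w=\eta(o,X^{\rm T}m_u+\gamma m_w;\gamma),\qquad m_u=G(y,Xm_w-Vm_u;V),\tag{11}$$

*up to errors that vanish in probability at a uniformly chosen site.*

**Theorem 2.** *Let $X$ be flat and $t=0$. Suppose that $y=\Delta+\sigma z$, or that the output alphabet is finite and $Q\ge c>0$. Let each coordinate of $f$ be a polynomial of degree at most a fixed $\ell$ in the outputs, or in their indicators in the finite case. The coefficients may depend arbitrarily on $X$. Then*

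$$\liminf_NN^{-1}\mathbb E|w-f(y)|^2\ge\lim_k\liminf_N\overline e_k.$$

For isotropic $X$, the limit of (7) is a recursion for two numbers, with $\widehat T=T_w\langle\lambda\rangle_\rho/\alpha$. Its fixed points solve

$$e(\gamma)=\Big\langle\frac1{a+b\lambda}\Big\rangle_\rho,\qquad\frac{\alpha V}{1+bV}=\Big\langle\frac\lambda{a+b\lambda}\Big\rangle_\rho.\tag{12}$$

These are the equations of [1] for matched generative and recognition models. In the notation used there, $(\chi_w,\chi_u,\hat\chi_w,\hat\chi_u,\Lambda_x,\Lambda_y)=(e,\chi,\gamma,V,a,1/b)$. The predicted mutual information per weight is $I_w+\alpha I_u-F(e,\chi)-(\gamma e+\alpha V\chi)/2$, which equals

$$\Phi=I_w(\gamma)+\alpha I_u(V)+\tfrac12\langle\ln(a+b\lambda)\rangle_\rho-\tfrac12\ln(a+\gamma)-\tfrac\alpha2\ln(1+bV).\tag{13}$$

We use two paths of models. The *ray* increases $t$ to infinity. The *segment* keeps each output with probability $\kappa\in[0,1]$ and erases it otherwise, which multiplies $\chi$ and $I_u$ by $\kappa$.

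**Theorem 3.** *Let $X$ be isotropic.*

*(a) Every limit point of ${\rm mmse}_N$ lies between the values of $e$ at the greatest and least solutions of (12). If the solution is unique, the bounds meet.*

*(b) If the solution is unique throughout the ray, or throughout the segment, then $I_N\to\Phi$.*

*(c) If the greatest solution is continuous along the ray, or the least solution is continuous along the segment, then $\limsup I_N\le\Phi$, evaluated at that solution.*

### 3.2. The single-site limit

Fix a nonprincipal ultrafilter on the values of $N$. It suffices to prove each asymptotic statement along it.

A *field* is a sequence of random vectors $f=(f_x)$, indexed by sites, with

$$\|f\|^2=\lim N^{-1}\sum_x\mathbb Ef_x^2<\infty.$$

Vectors on one side are extended by zero. Fields form a Hilbert space, with inner product $\langle\cdot,\cdot\rangle$, on which bounded sequences of matrices act.

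Regard $f_x$ as a function of both the randomness and the site. The uniformly square integrable fields are then the $L^2$ functions on the ultraproduct measure space [23]. Continuous relations between fields persist in the limit. By the Lusin–Scorza Dragoni theorem, so do relations that are only Borel in an argument whose laws are uniformly absolutely continuous with respect to a fixed probability measure. This covers i.i.d. variables and the outputs $y$.

Let $\mathcal C$ be the $\sigma$-field generated by $\mathcal D$. It is countably generated, and from now on we work conditionally on it:

- *Scalars* are $\mathcal C$-measurable functions.
- Subspaces are closed and stable under multiplication by bounded scalars.
- We write $(f,f')=\mathbb E[ff'|\mathcal C]$. The terms centred, Gaussian and independent have their conditional meaning.

For isotropic $X$, the $\sigma$-field $\mathcal C$ only records the side.

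Let $\mathfrak W$ be the norm-closed algebra generated by $\mathbb X$ and the bounded scalars. A bounded scalar is a mean-square limit of uniformly bounded polynomials in $\mathcal D$. Hence the diagonal $\delta(W)$ of any $W\in\mathfrak W$ is a scalar. In particular, $\mathcal R$ and its monotonicity pass to the limit.

A $\sigma$-field containing $\mathcal C$ is *closed* if its space of centred $L^2$ functions is invariant under $\mathbb X$. We identify it with that space. Intersections of closed $\sigma$-fields are closed. Within a closed $\sigma$-field, projection onto a smaller one commutes with $\mathfrak W$.

**Proposition 1.** *Let the $\omega_x$ be independent, with an atomless law on a standard Borel space that depends only on the side. There is a smallest closed $\sigma$-field $\mathcal H(\omega)$ containing $\omega$. It has a subspace $\mathcal N=\mathcal N(\omega)$ with the following properties.*

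*(a) $\mathcal N$ is Gaussian and independent of $\omega$. Together with $\omega$ it generates $\mathcal H(\omega)$.*

*(b) Put $\mathcal E=\mathcal H\ominus\mathcal N$. For $f\in\mathcal E$ and $W\in\mathfrak W$, we have $Wf-\delta(W)f\in\mathcal N$.*

*(c) $\mathcal N$ is the closure of $\bigcup_k\mathcal N_k$. Here $\mathcal N_0=0$, and $\mathcal N_{k+1}$ is spanned by the fields in (b) with $f$ measurable with respect to $\omega$ and $\mathcal N_k$.*

*(d) Let $\tilde\omega_x$ be a fixed function of $\omega_x$ with atomless law. Then $\mathcal N(\tilde\omega)\subset\mathcal N(\omega)$. If a field is any function of the whole array $\tilde\omega$, its projection onto $\mathcal H(\omega)$ lies in $\mathcal H(\tilde\omega)$.*

*Proof.* By a measure isomorphism, take $\omega_x$ to be a finite tuple of standard Gaussians, whose components we call colours. We define families of tensors $T_x$ over the set of all these Gaussians.

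- A *seed* is the unit vector of a fixed colour at $x$.
- A *product* is a seed, or $S_x=T_x^1\otimes\dots\otimes T_x^n$ with $n\ge2$, each *factor* $T^j$ being a seed or a branch.
- A *branch* is $T_x=\sum_{x'\ne x}W_{xx'}S_{x'}$, with $W$ a word and $S$ a product.

Call $x$ the root and the tensor indices leaves. Let $[T]$ be the field of multiple Wiener integrals of $T_x$. Constants below may depend on the construction, but not on $N$.

*Step 1: bounded flattenings.* Split the root and leaves into two nonempty sets. We claim that the resulting matrix has bounded operator norm. This holds for seeds, and applying a bounded matrix to the root preserves it.

For a product, put the root among the row indices and view each $T^j_x$ as a matrix. The Gram matrix is $\sum_x\bigotimes_j(T_x^j)^{\rm T}T_x^j$. Choose a factor $j$ with a column leaf. The other factors have bounded norm, so the Gram matrix is at most $C\sum_x(T^j_x)^{\rm T}T^j_x\otimes I$. This is bounded by induction.

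*Step 2: small flattenings.* For a product and a split of its leaves into two nonempty sets,

$$\Big\|\sum_xc_xS_x\Big\|_{\rm op}\le C\max_x|c_x|.\tag{14}$$

To see this, choose distinct factors $j,j'$ containing a row leaf and a column leaf, respectively. The operator Cauchy–Schwarz inequality bounds the left side by

$$C\max_x|c_x|\,\Big\|\sum_xT^j_x(T^j_x)^{\rm T}\Big\|^{1/2}\Big\|\sum_x(T_x^{j'})^{\rm T}T_x^{j'}\Big\|^{1/2},$$

and step 1 applies. Hence every nontrivial flattening of a branch $T_x$ has norm $O(\varepsilon_x)$, where $\varepsilon_x=\max_{x'\ne x}|W_{xx'}|$. By (3), $\sum_x\varepsilon_x=o(N)$.

*Step 3: covariances.* Fix a bijection between the leaves of two families, and form the matrix of their inner products at roots $x,x'$. We claim that, up to $o(\sqrt N)$ in Frobenius norm, it lies in the span of $\mathcal D$ for two products, and in the span of words for two factors.

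We use induction on the number of leaves. The claim for factors follows from that for products by multiplication on both sides. The case of one leaf is immediate.

Let $\Gamma_{xx'}=\langle S_x,S'_{x'}\rangle$ for products with at least two leaves. The tensor $S_x$ has rank one across the split that separates its first factor. Thus (14) gives $|\sum_{x'}\Gamma_{xx'}c_{x'}|\le C\max|c_{x'}|$. The rows of $\Gamma$, and likewise its columns, therefore have bounded $\ell^1$ norm.

Suppose the bijection does not match factors with factors. Then some branch is properly split by a factor of the other product. Step 2 gives $|\Gamma_{xx'}|\le C(\varepsilon_x+\varepsilon_{x'})$, so $\sum\Gamma_{xx'}^2=o(N)$.

Otherwise $\Gamma$ is the entrywise product of at least two matrices covered by the induction hypothesis. Its off-diagonal part is negligible by (3) and Cauchy–Schwarz, and its diagonal has the claimed form.

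*Step 4: the limit.* We use the fourth moment theorem [24, Theorems 5.2.7 and 6.2.3]. It states that a finite vector of multiple Wiener integrals of fixed orders, with convergent covariance, has a Gaussian limit if all nontrivial self-contractions of its symmetrized kernels vanish in the limit.

By steps 2 and 3, the fields $[T]$ of factors are therefore jointly Gaussian given $\mathcal C$. Branches are uncorrelated with seeds. Hypercontractivity gives uniform integrability of all powers.

In the product formula for Wiener integrals, any term that contracts a proper nonempty part of a factor with another factor is negligible by step 2. Hence $[S]$ is the Wick product of its factors.

Let $\mathcal N$ be spanned by branches and $\mathcal E$ by products. Their sum is the centred $L^2$ space of the $\sigma$-field generated by factors. Property (b) holds for words and products by definition, and extends by approximation. Applying a word to a branch gives a combination of words applied to a product, so this $\sigma$-field is closed. Induction on the construction gives minimality and (c).

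For (d), enlarge the probability space so that $\omega$ is a function of $\tilde\omega$ and an independent colour. Any $[T]$ with a leaf of that colour is orthogonal to all functions of the array $\tilde\omega$. This proves the assertion about projections.

Finally, suppose $\mathcal N_k(\tilde\omega)\subset\mathcal N(\omega)$. The projection onto $\mathcal N(\omega)$ of a function of $\tilde\omega$ and $\mathcal N_k(\tilde\omega)$ lies in $\mathcal N_k(\tilde\omega)$. If the function is in $\mathcal E(\tilde\omega)$, it is therefore in $\mathcal E(\omega)$. Properties (b) and (c) complete the induction. ∎

For $f,f'\in\mathcal E$ with $(f,f')$ bounded, property (b) gives

$$(Wf,W'f')=\delta\big(W\,(f,f')\,W'^{\rm T}\big).\tag{15}$$

To check this, integrate against a bounded scalar $\varphi$, apply (b) to $W^{\rm T}\varphi W'$, and use cyclicity of the trace.

### 3.3. Expectation propagation and the upper bound

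Put $\sigma_1=\sigma/\sqrt2$ and $s=\Delta+\sigma_1z_1$, and draw $y$ from $Q_1(\cdot|s)=\int Dz\,Q_0(\cdot|s+\sigma_1z)$. The laws $Q_1(\cdot|s)$ are mutually absolutely continuous. After appending an independent uniform variable and recoding, we may assume that $y$ has a positive density on a fixed real interval, smooth in $s$.

Using conditional distribution functions, define

$$u_1=F_{y|s}(y),\qquad u=F_{y|\Delta}(y),\qquad u'=F_{s|y,\Delta}(s).\tag{16}$$

The pairs $(u_\mu,u'_\mu)$ are i.i.d. uniform and independent of $(w,o)$. Given $\Delta$, the variables $y$ and $u$ determine each other, and so do $(z_1,u_1)$ and $(u,u')$. These relations persist in the limit.

Let $\mathcal B=\mathcal H(w,o;u)$, with subspaces $\mathcal N_{\mathcal B}$ and $\mathcal E_{\mathcal B}$. Then $w\in\mathcal E_{\mathcal B}$, and $\Delta\in\mathcal N_{\mathcal B}$ has variance $\widehat T$. Proposition 1 applied to $(w,o;u,u')$ shows that $(u,u')$ is independent of $\mathcal N_{\mathcal B}$. So is $(z_1,u_1)$, because its law given $\Delta$ does not depend on $\Delta$.

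Call $(r,h)$ a *cavity pair* with bounded scalar parameters $(\gamma,V)$ if

$$r=\gamma w+\xi,\quad\Delta=h+\zeta,\quad\xi,h,\zeta\in\mathcal N_{\mathcal B},\quad(\xi,\xi)=\gamma,\quad(\zeta,\zeta)=V,\quad(h,\zeta)=0.$$

Define $m_w,m_u$ by (9). Gaussian integration by parts shows that the projections of $w-m_w$ and $m_u$ onto $\mathcal N_{\mathcal B}$ are $-e\xi$ and $\chi\zeta$. Hence

$$U_w=\frac{w-m_w}e+\xi,\qquad U_u=\frac{m_u-\chi\zeta}{1-V\chi}\tag{17}$$

lie in $\mathcal E_{\mathcal B}$. They satisfy $(U_w,U_w)=a$, $(U_w,w)=1$ and $(U_u,U_u)=b$. For $\nu=\Lambda(U_w-X^{\rm T}U_u)$, equation (15) gives

$$(\nu,\nu)=(\nu,w)=\delta(\Lambda),\qquad(X\nu,X\nu)=(X\nu,\Delta)=d.\tag{18}$$

In (9) we have $f_w=aw-U_w$ and $f_u=b\Delta+U_u$, so $w-\bar w=\nu$. By Proposition 1(b), there are $\xi',\zeta'\in\mathcal N_{\mathcal B}$ such that

$$\nu=\delta(\Lambda)(U_w-\xi'),\qquad X\nu=(1-bd)\zeta'-dU_u.\tag{19}$$

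Substitution gives $r'=\gamma'w+\xi'$ and $h'=\Delta-\zeta'$. By (18), $(\xi',\xi')=\gamma'$ and $(\zeta',\zeta')=(\zeta',\Delta)=V'$. Thus the $k$th iterate $(r^k,h^k)$ is a cavity pair with parameters $\theta_-^k$, and $m_w^k$ has risk $\lim\overline e_k$.

After clipping, each step of (9) is continuous in the norm of fields at the limiting iterates. Choose the clipping levels from the last step backwards. The finite algorithm then approximates $m_w^k$ to any prescribed accuracy. The scalar laws involved form a compact family, so the levels can be chosen independently of the ultrafilter.

This proves the upper bounds in Theorem 1(a). It also shows that $r^k,h^k,m_w^k,m_u^k$ are norm limits of functions of the data.

### 3.4. The TAP equations and the lower bound

Choose $\tau>0$ with $\tau K<\sigma_1$, and put $Y=\tau X/\sigma_1$. For independent standard Gaussian vectors $g,z_0$, set

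$$z_1=Yg+(I-YY^{\rm T})^{1/2}z_0,\qquad g_0=(I-Y^{\rm T}Y)^{1/2}g-Y^{\rm T}z_0.$$

This transformation is orthogonal, so $z_1$ and $g_0$ are independent standard Gaussians. With $v=w+\tau g$, we have

$$g=Y^{\rm T}z_1+(I-Y^{\rm T}Y)^{1/2}g_0,\qquad s=Xv+\sigma_1(I-YY^{\rm T})^{1/2}z_0.\tag{20}$$

By (16) and (20), one closed $\sigma$-field has two descriptions:

$$\mathcal H=\mathcal H(w,o,g;z_0,u_1)=\mathcal H(w,o,g_0;u,u').$$

The data are functions of the arrays $(v,o;z_0,u_1)$. They are also functions of the arrays $(w,o;u)$. Put

$$\mathcal A=\mathcal H(v,o;z_0,u_1),\qquad\mathcal W=\mathcal A\cap\mathcal B.$$

Applying Proposition 1(d) in each description proves the following.

**Lemma 1.** *If a field is a function of the data, its projection onto $\mathcal H$ lies in $\mathcal W$.*

We now compute $\mathcal W$. Let $\mathcal N,\mathcal E$ refer to the first description of $\mathcal H$, and let $\mathcal N^+$ be spanned by $\mathcal N$, $g$ and $z_0$. For $n\in\mathcal N^+$, put $\tilde n=n+w(n,g)/\tau$ on the input side and $\tilde n=n$ on the output side.

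**Lemma 2.** *We have $\mathcal N_{\mathcal B}\subset\mathcal N^+$. There is a subspace $M\subset\mathcal N_{\mathcal B}$ such that $\mathcal W$ is generated by $\mathcal C$, $o$, $y$ and $\{\tilde n:n\in M\}$.*

*Proof.* Suppose that $\mathcal N_{\mathcal B,k}\subset\mathcal N^+$. Let $f\in\mathcal E_{\mathcal B}$ be one of the fields used to construct $\mathcal N_{\mathcal B,k+1}$.

On the input side, $(w,o)$ is independent of $\mathcal N^+$, so $f\perp\mathcal N^+$. On the output side, $f$ is a function of $\mathcal N_{\mathcal B,k}$, $\Delta$, $z_1$ and $u_1$. Both $f$ and $z_1$ are orthogonal to $\mathcal N_{\mathcal B}$. The projection of $f$ onto $\mathcal N^+$ is therefore a scalar multiple $cz_1$.

Thus $f-cz_1\in\mathcal E$. Also $\mathfrak Wz_1\subset\mathcal N^+$, since $z_1$ is obtained linearly from $g$ and $z_0$. Proposition 1(b) and (c) now prove the inclusion by induction.

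Let $M_{\mathcal A}$ be spanned by $\mathcal N_{\mathcal A}$, $g$ and $z_0$, and put $M=M_{\mathcal A}\cap\mathcal N_{\mathcal B}$. Note that $\tilde g=v/\tau$, that $g\perp\mathcal N_{\mathcal A}$, and that $s\in M_{\mathcal A}$. The generators of the two $\sigma$-fields are therefore as follows.

| | $\mathcal A$ | $\mathcal B$ |
|---|---|---|
| input side | $o,\ \widetilde M_{\mathcal A}$ | $o,\ w,\ \widetilde{\mathcal N}_{\mathcal B}$ |
| output side | $y,\ M_{\mathcal A}$ | $y,\ \mathcal N_{\mathcal B}$ |

An intersection of completed $\sigma$-fields is unchanged by an equivalent change of measure. On the input side, a Cameron–Martin shift makes $\widetilde{\mathcal N}^+$ Gaussian and independent of $(o,w)$. On the output side, positivity of the density of $y$ given $s$ lets us make $y$ independent of the Gaussian space $\mathcal N^+$.

For subspaces of a Gaussian space, $\sigma(M_1)\cap\sigma(M_2)=\sigma(M_1\cap M_2)$. Indeed, conditional expectation acts on each chaos by tensor powers of the orthogonal projection [25], and alternating projections converge to the projection onto the intersection. Applying this under the product measures just obtained proves the lemma. ∎

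Let $\Pi$ project onto $\mathcal W$, and let $P_M$ project onto $M$. Define

$$\xi=P_Mg/\tau,\quad\gamma=(\xi,\xi),\quad r=\tilde\xi=\gamma w+\xi,\quad h=P_M\Delta,\quad\zeta=\Delta-h,\quad V=(\zeta,\zeta).$$

This is a cavity pair, with $\gamma\le\tau^{-2}$. The remaining generators, those in $M\ominus{\rm span}(\xi,h)$, are independent noise. The scalar Bayes formulas therefore give

$$\Pi w=m_w,\qquad\Pi g=\tau(r-\gamma m_w),\qquad\Pi\Delta=h+Vm_u,\qquad\Pi z_1=\sigma_1m_u.$$

Moreover $\Pi g_0=0$, because $g_0$ is independent of $\mathcal B$. Now apply $\Pi$, which commutes with $\mathfrak W$, to $\Delta=Xw$ and to the first identity in (20). We obtain the TAP equations

$$r=X^{\rm T}m_u+\gamma m_w,\qquad h=Xm_w-Vm_u.\tag{21}$$

In terms of (17), they read

$$U_w=a(w-m_w)+X^{\rm T}m_u,\qquad m_u=U_u+bX(w-m_w).$$

Hence $w-m_w=\nu$ and $X\nu=\zeta-Vm_u$. Equation (18) becomes

$$e=\delta(\Lambda),\qquad V-V^2\chi=d.$$

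So $(\gamma,V)$ is a fixed point of $\mathcal R$. By monotonicity it lies between $\theta_-^k$ and $\theta_+^k$ for every $k$.

Let $\Psi$ be the field of exact posterior means of $w$. By Lemma 1,

$$\|\Psi\|^2=\langle\Psi,w\rangle=\langle\Psi,\Pi w\rangle\le\|\Psi\|\,\|\Pi w\|.\tag{22}$$

Therefore $\lim{\rm mmse}_N\ge\|w-\Pi w\|^2\ge\lim\underline e_k$. This completes the proof of Theorem 1(a).

Suppose that the bounds meet. Then $\theta_-^k\to(\gamma,V)$, and any sequence of finite-$N$ fixed points represents $(\gamma,V)$. The EP iterates lie in $\mathcal W$, since $\mathcal W$ is closed and contains $o$ and $y$. By (22),

$$\|\Psi-m_w^k\|^2=\|\Psi\|^2-\|m_w^k\|^2\le\|\Pi w\|^2-\|m_w^k\|^2=\|\Pi w-m_w^k\|^2\to0.$$

Thus $\Psi=\Pi w$. The same argument applies to $z_1/\sigma_1$, whose posterior mean equals that of $z/\sigma$. Equation (21) then gives (11), and Theorem 1 is proved. ∎

### 3.5. Polynomial estimators

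The plan is to transfer a polynomial estimator to a much noisier model, in which the bounds meet. Let $\mathcal F$ be the smallest closed $\sigma$-field containing $o$ and $y$. Call the elements of ${\rm span}(w)\oplus\mathcal N_{\mathcal B}$ *linear*.

**Lemma 3.** *$\mathcal F$ is generated by $\mathcal C$, $o$, $y$ and linear fields, and $m_w^k\to\mathbb E[w|\mathcal F]$.*

*Proof.* Start from $L_0=0$, and define successively:

- $\mathcal G_k=\sigma(\mathcal C,o,y,L_k)$;
- $\mathcal O_k$, the centred $\mathcal G_k$-measurable fields in $\mathcal E_{\mathcal B}\oplus{\rm span}(\Delta)$;
- $\mathcal M_k$, the span of $\mathfrak W\mathcal O_k$;
- $L_{k+1}$, the linear elements of $\mathcal M_k$.

These objects increase with $k$. We prove three statements by induction: $r^k,h^k\in L_k$; each input field $cw+n\in L_k$ has $c=(n,\xi^k)$; and each output field in $L_k$ is orthogonal to $\zeta^k$.

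Assume them at step $k$. Apart from $r^k$ and $h^k$, the space $L_k$ then contributes only independent noise. Hence $\mathbb E[w|\mathcal G_k]=m_w^k$ and $\mathbb E[\zeta^k|\mathcal G_k]=V^km_u^k$.

By (17), input fields in $\mathcal O_k$ are orthogonal to $U_w$. An output field $f^\circ+c\Delta\in\mathcal O_k$, with $f^\circ\in\mathcal E_{\mathcal B}$, satisfies $(f^\circ,U_u)=c$ wherever $V^k>0$. By (8), $V^k$ vanishes only where $\widehat T=0$, and those sites are annihilated by $X^{\rm T}$.

For $W$ mapping outputs to inputs and bounded $c$, equation (15) gives

$$\big(W(f^\circ+cXw),\nu\big)=-\delta(WcX\Lambda)+\delta(WcX\Lambda)=0.$$

Truncation removes the restriction on $c$. Thus $\nu\perp\mathcal M_k$, and so $X\nu\perp\mathcal M_k$. Together with (19) and $f_w,f_u\in\mathcal O_k$, this proves the three statements at step $k+1$.

The Gaussian projection of a $\mathcal G_k$-measurable field lies in the span of $\Delta$ and the Gaussian parts of $L_k$. Every centred such field therefore lies in the span of $\mathcal O_k$ and $L_k$. By Proposition 1(b), $\mathcal M_k$ lies in the span of $\mathcal O_k$ and $L_{k+1}$. Hence $\bigvee_k\mathcal G_k$ is closed and equals $\mathcal F$. Martingale convergence finishes the proof. ∎

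**Lemma 4.** *If the bounds meet, then $\mathcal W=\mathcal F$.*

*Proof.* Let $(r,h)$ be the cavity pair of section 3.4. The fields $r^k,h^k\in\mathcal W$ are orthogonal to $w-\Pi w$ and $\Delta-\Pi\Delta$. This gives $(\xi^k,\xi)=\gamma^k$ and $(h^k,\zeta)=0$. Thus $\xi-\xi^k$ and $h-h^k$ have variances $\gamma-\gamma^k$ and $V^k-V$, which tend to zero. So $r,h\in\mathcal F$.

Put $M^\circ=M\ominus{\rm span}(\xi,h)$ and $M'=M^\circ\ominus(M^\circ\cap\mathcal F)$. Every linear field in $\mathcal W$ is a combination of $r$, $h$ and an element of $M^\circ$. By Lemmas 2 and 3, $\mathcal W$ is generated by $\mathcal F$ and $M'$, and

$$\mathcal F\subset\mathcal B'':=\sigma(\mathcal C,w,o,u,\mathcal N_{\mathcal B}\ominus M').$$

The space $M'$ is independent of $\mathcal B''$. Therefore $\Pi f\in\mathcal F$ for every centred $f\in\mathcal B''$.

Suppose that $\mathcal N_{\mathcal B,k}\perp M'$. The fields $f$ used to construct $\mathcal N_{\mathcal B,k+1}$ then lie in $\mathcal B''$. For $n\in M'$ we get $\langle n,Wf\rangle=\langle n,W\Pi f\rangle=0$. By induction $\mathcal N_{\mathcal B}\perp M'$, so $M'=0$. ∎

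**Lemma 5.** *The bounds meet if $\chi$ and $|\chi'|$ are uniformly at most a sufficiently small $\varepsilon>0$, which depends only on $P$, $t$ and $K$.*

*Proof.* The function $b$ and its Lipschitz constant are $O(\varepsilon)$. After one step, $\gamma=O(\varepsilon)$. Let $g_1,g_2$ be the gaps between the two recursions in $\gamma$ and $V$, in supremum norm. Differentiating (8) shows that the next gaps satisfy

$$g_1'\le C(\varepsilon^2g_1+\varepsilon g_2),\qquad g_2'\le C(g_1+\varepsilon g_2).$$

This linear recursion has spectral radius $O(\sqrt\varepsilon)$. ∎

*Proof of Theorem 2.* Degrade each $y_\mu$ independently to $\tilde y_\mu$. In the Gaussian case, add Gaussian noise of large variance. In the finite case, replace it by a uniform letter with probability close to, but below, one. By (5), a fixed amount of degradation suffices for Lemma 5. By Lemma 4, the degraded model has $\widetilde{\mathcal W}=\widetilde{\mathcal F}$.

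Averaging over $\tilde y$ given $y$ is an invertible map on polynomials of degree at most $\ell$. Let $\tilde f$ be the preimage of $f$, so that $\mathbb E[\tilde f(\tilde y)|w,y]=f(y)$.

Given $w$, both $y$ and $\tilde y$ have independent coordinates. The inverse map acts coordinatewise and preserves conditional means. Its norm on one coordinate is bounded uniformly in $\Delta$. This follows from $Q\ge c$ in the finite case, and from the Hermite expansion in the Gaussian case. The Hoeffding decomposition now gives $\|\tilde f\|\le C_\ell\|f\|$. We may assume $\|f\|<\infty$.

Apply the construction (16) to the pair $(\tilde y,y)$ in place of $(y,s)$. Finite letters are first coded as integers plus independent uniform variables. This gives a closed $\sigma$-field $\mathcal H(w,o;\tilde u,\tilde u')$ containing $w$, $y$ and $\tilde y$. The proof of Lemma 3 applies in it to the data $(o,y,\tilde y)$, with the same estimates $m_w^k$. Write $\mathcal F$ for the resulting $\sigma$-field, and put $q=\lim_k(w-m_w^k)$. Then $q\perp\mathcal F$.

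By Proposition 1(d) and Lemma 1, the projection of $\tilde f$ onto $\mathcal H(w,o;\tilde u,\tilde u')$ lies in $\widetilde{\mathcal W}=\widetilde{\mathcal F}\subset\mathcal F$. The estimates $m_w^k$ do not use $\tilde y$, so

$$\langle q,f\rangle=\langle q,\tilde f\rangle=0.$$

Since $\langle q,w\rangle=\|q\|^2$, Cauchy–Schwarz gives $\|w-f\|^2\ge\|q\|^2=\lim_k\lim_N\overline e_k$. ∎

### 3.6. Mutual information

We prove Theorem 3. For isotropic $X$, the two limiting recursions converge to the least and greatest solutions of (12). Part (a) therefore follows from Theorem 1.

Regard $\gamma,V,a,b$ as independent variables in (13). By (5), equations (6) and (12) say that $\Phi$ is stationary in all four. The extreme solutions are monotone along both paths, because $\mathcal R$ is monotone in $t$ and $\kappa$. They thus have locally bounded variation. A unique solution is also continuous, by compactness. Along a continuous extreme solution, the chain rule gives

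$$d\Phi=\tfrac12e\,dt+\alpha I_u(V)\,d\kappa,\tag{23}$$

where $I_u$ refers to the channel without erasures.

*The ray.* We have $\partial_tI_N={\rm mmse}_N/2$ [20]. Comparison with the Gaussian channel gives

$$0\le I_N-I(w_1;o_1)\le\frac{K^2}{2\sigma^2t}.$$

Also $\Phi-I(w_1;o_1)\to0$ as $t\to\infty$, because $\gamma$ is bounded, $a\ge t$ and $V\le K^2/t$. Integrate the bounds in (a), and use (23) and Fatou's lemma. This proves (b) and (c) for the ray.

*The segment.* At $\kappa=0$ we have $I_N=\Phi$. For $\kappa<1$,

$$\partial_\kappa I_N=N^{-1}\sum_\mu I(\Delta_\mu;y'_\mu\,|\,o,y,\ \mu\text{ erased}),\tag{24}$$

where $y_\mu'$ is a fresh output without erasure. This derivative is uniformly bounded.

Each term is at most the expected divergence of $Q(\cdot|\Delta_\mu)$ from the predictor $\int Dz\,Q(\cdot|h^k_\mu+\sqrt{V^k}z)$. That divergence is continuous, and is at most $((\Delta_\mu-h^k_\mu)^2+V^k)/(2\sigma^2)$. By section 3.3, the limit of (24) is at most $\alpha I_u(V_-^k)$.

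For the reverse bound, let $\pi_\mu$ be the posterior law of $\Delta_\mu$. These random measures are tight. On erased sites, their limit $\pi$ is the conditional law of $\Delta$ given $\pi$. Lemma 1, applied to bounded continuous functions of $\pi$, shows that $\pi$ and $\Delta$ are conditionally independent given $\mathcal W$.

By lower semicontinuity of mutual information, the limit of (24) is at least

$$\alpha I(\Delta;y'|\pi,\text{erased})\ge\alpha I(\Delta;y'|\mathcal W,\text{erased})=\alpha I_u(V)\ge\alpha I_u(V_+^k).$$

Let $k\to\infty$ and integrate using (23). This proves (b) and (c) for the segment. ∎

## 4. Examples

### 4.1. Orthogonal patterns

Let $XX^{\rm T}=I$, as in the last example of [1]. The only nonzero blocks of the powers of $\mathbb X$ are $I$, $X$, $X^{\rm T}$ and $X^{\rm T}X$. Isotropy reduces to

$$\sum_{\mu,i}X_{\mu i}^4=o(N),\qquad\sum_{i,j}(X^{\rm T}X-\alpha I)_{ij}^4=o(N).$$

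Haar orthogonal patterns satisfy these conditions with high probability. So do rows of the normalized Walsh–Hadamard matrix, indexed by any set of density $\alpha$ whose nonconstant Fourier coefficients tend uniformly to zero. Equations (12) become

$$e(\gamma)=\frac{1-\alpha}a+\frac\alpha{a+b},\qquad V=\frac1a.$$

Consider the noisy Ising perceptron, with $w_i=\pm1$ and $y={\rm sign}(\Delta+\sigma z)$. Whenever these equations have one solution, all such pattern sets have the same limiting Bayes risk, and EP approaches it.

### 4.2. Coded diffraction patterns

Let $H$ be the normalized Walsh–Hadamard matrix. Stack the $L$ blocks $L^{-1/2}HD_l$ to form $X$, where the diagonal masks $D_l$ take values in a fixed finite set. This is a real version of the design in [26].

Suppose that, for each function $\varphi$ of $(|D_1|,\dots,|D_L|)$, all Walsh coefficients of $\varphi D_lD_{l'}$ tend uniformly to zero, except the constant coefficient when $l=l'$. By Hoeffding's inequality, this holds almost surely for independent masks with i.i.d. symmetric entries.

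By induction, members of $\mathcal D$ are functions of the $|D_l|$ on the input side, and are constant on each output block. Each block of a word is then diagonal, or a combination of matrices $HD_l\varphi$, their transposes, or matrices $HD_l\varphi D_{l'}H^{\rm T}$. Hence $X$ is flat.

If $\sum_lD_l^2$ is not asymptotically constant, as for masks with entries $0,\pm1$, then $X$ is not isotropic. Theorem 1 still applies. Its fixed point equations reduce to $L$ unknowns $V_l$:

$$\gamma_i=\frac1L\sum_lb_lD_{l,i}^2,\qquad\frac{V_l}{1+b_lV_l}=\frac1{LN}\sum_iD_{l,i}^2\,e(\gamma_i),$$

where $b_l=b(V_l)$ is evaluated with the variance $\widehat T$ of block $l$. The phase retrieval channel $y=|\Delta+\sigma z|$ is included. For that channel with a symmetric prior and $t=0$, the recursion $\theta_-^k$ stays at the uninformative fixed point.

## 5. Summary

We have analyzed matched Bayesian inference for a single flat pattern matrix of bounded norm, with a centred factorized prior and a nonlinear channel preceded by Gaussian noise. The Bayes risk is bracketed by two runs of the recursion (7). When they agree, the adaptive TAP equations describe the exact posterior means. For isotropic matrices the recursion depends only on the spectrum. It then gives the predictions of [1] under the uniqueness conditions of Theorem 3, with no Haar or independence assumption on the singular bases.

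When several fixed points coexist, our results bound the Bayes risk and, for the channels of Theorem 2, the risk of bounded-degree polynomials. They do not show that the Bayes risk selects the solution with the least value of $\Phi$. Whether it does so for every isotropic matrix is not settled here. Noiseless channels and mismatched recognition models are also outside our assumptions.
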